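# The Price of Decentralization in Active Regression of Piecewise Constant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Castro, Willett and Nowak showed that active sampling can reduce the squared error for cusp-free piecewise constant functions on $[0,1]^d$, $d\ge2$, from $n^{-1/d}$ to nearly $n^{-1/(d-1)}$. We determine how much coordination such a gain requires. The $n$ noisy samples are taken by agents who make at most $n^\mu$ adaptive queries each, and who learn about one another's data only through fewer than $n^\nu$ broadcast bits, where $0\le\mu,\nu\le1$. For box-counting boundaries with a large enough covering constant, the minimax risk is $n^{-\gamma+o(1)}$ with

$$\gamma=\frac{\nu}{d-1}+\min\Big\{\frac{1-\nu}{d-1},\ \frac{1-\nu+\mu}{d}\Big\}.$$

If the boundaries are also uniformly cusp-free, with a small enough constant, then

$$\gamma=\frac{\nu}{d-1}+\inf_{k=0,1,2,\dots}\frac{1-\nu+k\mu}{d-d^{-k}}.$$

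For each $\nu<1$ the second exponent has infinitely many phase transitions in $\mu$. In both classes, independent searches of length $n^{o(1)}$ give no polynomial gain over passive sampling, although such searches attain the full active rate for boundary fragments. The lower bounds hold even without noise.

## 1 Introduction

An active learner estimates a piecewise constant function quickly by moving its samples towards the discontinuities. There are two classical ways to do this, and they need very different amounts of coordination.

The first applies to boundary fragments, whose discontinuity set is the graph of a Lipschitz function. One runs a noisy bisection [2] on each of many parallel lines, and obtains the optimal squared error $n^{-1/(d-1)}$ up to logarithms [10, 4]. Each search is polylogarithmically short, and no search needs the results of another.

The second is due to Castro, Willett and Nowak [5], and applies to general boundaries of box-counting dimension $d-1$. A first batch of samples is pooled to locate the boundary roughly, and later batches are directed there. For each fixed function with a cusp-free boundary, two steps give the exponent $1/(d-1+1/d)$, and more steps approach $1/(d-1)$. The authors of [5] remark that the line-by-line method does not extend to their class.

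We ask whether any method built from short, nearly independent searches can work. The question matters in the sensor networks that motivate [5, 16], where instructing the sensors has a cost. We let each agent make $m$ adaptive queries, let a fusion center broadcast fewer than $b$ bits, and find the minimax exponent for all polynomial choices of $m$ and $b$. Under the conditions on the class constants in Section 3, and up to factors $n^{o(1)}$, the rate $n^{-1/(d-1)}$ is attainable

- for box-counting boundaries, if and only if $m^{d-1}b\ge n$;
- for uniformly cusp-free box-counting boundaries, if and only if $m^{d}b\ge n$.

Below these thresholds the two classes behave differently. A general boundary can hide in a thin ribbon, which an agent must find by a single blind search. A cusp-free boundary is always easy to detect locally, but its most intricate part can be hidden inside other parts, repeatedly. The hardest number of repetitions depends on $m$, and this produces infinitely many regimes.

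Other work on adaptive design includes multistage change-point estimation [11] and spatially adaptive sensing [1]. Distributed nonparametric estimation [17, 13, 3] restricts the bits sent *to* the center, under a passive design. We restrict the information available for *choosing* the design. The closest model is collaborative best-arm identification [9, 14], where adaptive agents communicate in a limited number of rounds. We know of no earlier minimax rates for the present model between its passive and fully active endpoints.

Section 2 sets out the model and the function classes. Section 3 gives the lower bounds, and Section 4 gives strategies that match them. Section 5 lists open questions. Proofs are in the Appendix.

## 2 Problem Statement

Let $d\ge2$, and let $1\le m,b\le n$ be integers. We estimate $f:[0,1]^d\to\mathbb R$ under the following assumptions.

**(A1) Observations.** We observe $Y_i=f(X_i)+W_i$ for $i=1,\dots,n$. The $W_i$ are independent $N(0,\sigma^2)$ variables, with $\sigma\ge0$. All parties share a random seed $U$, which is independent of the noise and whose law does not depend on $f$.

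**(A2) Feedback.** At times fixed in advance, a center broadcasts bits, fewer than $b$ in total. Each bit is a function of $U$ and of all observations made so far.

**(A3) Agents.** The indices $1,\dots,n$ are divided in advance into groups of size at most $m$, called agents. The location $X_i$ is a function of $U$, of the bits already broadcast, and of the earlier observations of the same agent.

The estimator $\hat f$ may use $U$ and all the data. The case $m=b=1$ is passive learning, and $m=n$ is active learning. The number of feedback rounds is not restricted. For a class $\mathcal F$, write

$$\mathcal R(\mathcal F)=\inf\ \sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L_2}^2,$$

where the infimum is over strategies satisfying (A1)–(A3). Strategies may depend on $\sigma$ and on the class constants.

A *cube of level $j$* is a dyadic cube of side $2^{-j}$. Cubes are half-open, except on the upper faces of $[0,1]^d$, so that each level is a partition. Two cubes of the same level are *neighbors* if their closures meet. Let $Q^*$ be the union of the neighbors of $Q$, including $Q$. Let $\operatorname{Var}_A f$ be the variance of $f$ at a uniform point of $A$, and let $B(f)$ be the set of points where $f$ is not locally constant.

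**Definition 1** ([5]). The class $\mathrm{PC}=\mathrm{PC}(\beta,M)$ consists of the functions with $|f|\le M$ such that, for every $0<r\le1$, at most $\beta r^{-(d-1)}$ closed balls of diameter $r$ suffice to cover $B(f)$.

**Definition 2.** For $\kappa>0$, the *uniformly cusp-free* class $\mathrm{CF}=\mathrm{CF}(\beta,M,\kappa)$ consists of the $f\in\mathrm{PC}(\beta,M)$ such that $\operatorname{Var}_{Q^*}f\ge\kappa$ for every cube $Q$ whose closure meets $B(f)$.

Definition 2 is modeled on condition (A4) of [5]. That condition bounds a similar local variance from below, at fine scales and with a constant depending on $f$. Ours uses one constant for all scales and functions. For suitable $\beta$ and $\kappa$, the class CF contains all boundary fragments whose graph lies between heights $1/4$ and $3/4$.

## 3 Fundamental Limits: Minimax Lower Bounds

Define

$$\phi=b^{-\frac1{d-1}}\Big(\frac{nm}{b}\Big)^{-\frac1d},\qquad \psi_k=b^{-\frac1{d-1}}\Big(\frac{nm^k}{b}\Big)^{-\frac{1}{d-d^{-k}}}\quad(k=0,1,2,\dots).$$

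In particular $\psi_0=n^{-1/(d-1)}$, the active lower rate of [10, 5]. Put $\beta_0=(4d+2)(2\sqrt d)^{d-1}$.

### 3.1 General Boundaries

**Theorem 1.** *If $\beta\ge\beta_0$, then for all $n,m,b$ and $\sigma\ge0$,*

$$\mathcal R(\mathrm{PC})\ge c(d)\,M^2\max\{\psi_0,\phi\}.$$

Thin ribbons are identified in [5] as an obstacle for the algorithm studied there. They turn out to obstruct every decentralized strategy. Take $b=1$, and place a ribbon of thickness $w$ at a random height, with an independent sign in each of its $w^{-(d-1)}$ cells. An agent finds it with probability at most $mw$, so about $nmw$ samples at most are useful. Most cells go unseen when $nmw\ll w^{-(d-1)}$, and this gives $w\asymp(nm)^{-1/d}$.

Feedback could reveal one ribbon, so we use about $4b$ independent ones. Appendix A shows that the feedback is then worth little more than revealing $b$ of them. Theorem 1 is proved in Appendix B.

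### 3.2 Cusp-Free Boundaries

Definition 2 excludes isolated thin ribbons. A whole sequence of obstructions takes their place.

**Theorem 2.** *If $\beta\ge\beta_0$ and $\kappa\le3^{-d}M^2/4$, then for every $k\ge0$, and all $n,m,b$ and $\sigma\ge0$,*

$$\mathcal R(\mathrm{CF})\ge c(d,k)\,M^2\,\psi_k.$$

The construction uses nested checkerboards. A board of side $h$ with squares of side $h^d$ has boundary area of order one. Place such a board at a random position on a flat boundary. Replace one random square by a finer board of the same kind, and continue until there are $k$ boards. The result is cusp-free at every scale.

The last board has volume $w=h^{d^k}$ and carries $w^{-(d-1)}$ random signs. To reach it, an agent must succeed in $k$ consecutive searches whose sizes have product $w^{-(1-d^{-k})}$. When each size exceeds $m$, this has probability at most about $m^kw^{1-d^{-k}}$. Solving $nm^kw^{1-d^{-k}}=w^{-(d-1)}$ gives $\psi_k$ for $b=1$. The proof is in Appendix C.

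## 4 Learning Strategies

From now on $n\ge2$ and $\lambda=\lceil\log_2n\rceil$. In the upper bounds, the constants $c,C$ may depend on $d$, $\sigma$ and the class constants.

Both strategies fix a depth $J\ge1$ with $2^{(d-1)J}\le n$. For a cube $Q$ of level $j$ put $\rho(Q)=2^{J-j}$. Cubes of level less than $J$ are sampled in two ways:

- A *test* of $Q$ uses non-adaptive samples to decide whether $Q$ should be split.
- A *reading* of $Q$ takes one observation at a fresh uniform point in each child of $Q$.

A cube is *confirmed* if some test of it was positive and it has been read at least $\rho(Q)$ times, by any agents. To compute $\hat f(x)$, take the smallest confirmed cube $Q$ containing $x$. Average its first $\rho(Q)$ readings in the child containing $x$, and clip the result to $[-M,M]$. If there is no such cube, put $\hat f(x)=0$.

**Lemma 1.** *There are tests, using at most $C\lambda^3\rho(Q)$ samples for PC and at most $C\lambda$ samples for CF, with the following property. For each $f$ in the class there are non-random families $\mathcal T^-\subseteq\mathcal T^+$ of cubes of level less than $J$ such that:*

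*(i) $\mathcal T^-$ contains $[0,1]^d$ and is closed under taking parents. The level-$j$ part of $\mathcal T^+$ satisfies $|\mathcal T_j^+|\le C2^{(d-1)j}$. For CF, the family $\mathcal T^+$ consists of the neighbors of members of $\mathcal T^-$.*

*(ii) With probability at least $1-n^{-4}$, the test of $Q$ is positive if $Q\in\mathcal T^-$ and negative if $Q\notin\mathcal T^+$.*

*(iii) If, with probability at least $1-C/n$, a strategy confirms all of $\mathcal T^-$ and nothing outside $\mathcal T^+$, then its risk is at most $C\lambda^32^{-J}$.*

So the task is to make many agents cover an unknown tree without coordinating.

### 4.1 Seeded Walks

Our tool is to start depth-first traversals at random places, an idea familiar from parallel list ranking [8]. An agent tests each cube at most once, so we may suppose that its outcomes for all cubes are drawn in advance. Call a cube *marked* if the outcome is positive. Different agents may have different marks.

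Fix an ordered list of disjoint cubes, called *roots*, and a maximal level $i$. Arrange the roots and their descendants of level at most $i$ in depth-first order. The *successor* of $Q$ is the next cube in this order if $Q$ is marked, and the next cube not contained in $Q$ otherwise. Finding it requires only the test of $Q$.

The *tour* is the sequence of successive cubes starting at the first root. It consists of the cubes whose proper ancestors, up to the root, are all marked. A cube in the order is *eligible* if it is a root or has a marked parent. Every cube on the tour is eligible.

Give the cubes positive weights $w(Q)\le u$. The *walk* from $Q$ follows successors, testing each cube, for as long as the total weight stays at most $2u$. A *seeded walk* with a pool $\mathcal C$ of cubes and a rate $q$ has three steps.

1. Make each $Q\in\mathcal C$ a candidate independently with probability $qw(Q)$, which we require to be at most one.
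2. If the candidates weigh at most $2u$ in total, determine which are eligible. If exactly one is, call it the seed.
3. Output the walk from the first root, and the walk from the seed if there is one.

The output has weight at most $4u$.

**Lemma 2.** *Fix the marks. Suppose the pool, which may be random, contains each tour cube with probability at least $\pi$, and that always*

$$q\sum_{Q\in\mathcal C}w(Q)^2\le\frac u4,\qquad q\sum_{Q\text{ eligible}}w(Q)\le\frac14.\tag{1}$$

*Then each tour cube is output with probability at least $\min\{1,\pi qu/2\}$.*

Lemmas 1 and 2 are proved in Appendix D.

### 4.2 General Boundaries

The strategy uses levels $0\le j_0\le j_1\le J$.

**Preview.** Initially only $[0,1]^d$ is active. For $j=0,\dots,j_0-1$, each active cube $Q$ of level $j$ is tested, and is read $\rho(Q)$ times. Single-sample agents take the samples. The center evaluates the tests and broadcasts the outcomes, and the children of positive cubes become active. Let $\Omega$ be the union of the active cubes of level $j_0$.

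**Sweep.** Every cube in $\Omega$ with level in $[j_0,j_1)$ is tested and read in the same way, with no broadcast.

**Refinement.** If $j_1<J$, many agents perform one seeded walk each. The roots are the level-$j_1$ cubes in $\Omega$, the maximal level is $J-1$, and the weights are $w=\rho$. The pool consists of all cubes in the depth-first order. Each output cube $Q$ is read $\rho(Q)$ times.

**Theorem 3.** *For all $m,b$ and $n\ge2$,*

$$\mathcal R(\mathrm{PC})\le C(\log n)^{11}\max\{\psi_0,\phi\}.$$

The parameters are chosen in Appendix E.

### 4.3 Cusp-Free Boundaries

Tests are now cheap at every level, so an agent can chain several seeded walks. The strategy has rounds $j=0,\dots,J-1$, and round $j$ confirms $\mathcal T_j^-$. Fix $j_0\ge0$ and put $\ell(i)=\max\{i-j_0,0\}$.

**Balancing.** For $i<j$, let $\mathcal N_i$ be the set of neighbors of confirmed cubes of level $i$. Starting from $[0,1]^d$, the center splits any cube that contains more than $2^{(d-1)\ell(i)}$ members of some $\mathcal N_i$. It broadcasts the resulting partition. If $j_0=0$, the trivial partition is used instead and nothing is broadcast.

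**Descent.** Each agent is assigned a part $R$, which is its only root. All weights equal one. Put $i_0=j$ and $i_r=j_0+\lceil\ell(j)/d^r\rceil$ for $r\ge1$. The agent begins with a maximal level $i_K$ so coarse that one walk lists the whole tour. It then performs seeded walks with maximal levels $i_{K-1},\dots,i_0$.

The pool at level $i_r$ consists of the previous output, together with all descendants, down to level $i_r$, of those of its members that have level at least $i_{r+1}$. Each cube in the final output is read once.

**Theorem 4.** *Let $0<\mu\le1$ and $k_\mu=\lceil\log_d(2/\mu)\rceil$. If $m\ge n^\mu$, then for all $b$ and $n\ge2$,*

$$\mathcal R(\mathrm{CF})\le C\lambda^{C}\max_{0\le k\le k_\mu}\psi_k,$$

*where $C$ may also depend on $\mu$.*

The proof is in Appendix F. The four theorems together give the main result.

**Corollary 1.** *Let $\beta\ge\beta_0$ and $0<\kappa\le3^{-d}M^2/4$. Let $m=n^{\mu+o(1)}$ and $b=n^{\nu+o(1)}$, with $\mu,\nu\in[0,1]$. Then $\mathcal R(\mathrm{PC})=n^{-\gamma_{\rm PC}+o(1)}$ and $\mathcal R(\mathrm{CF})=n^{-\gamma_{\rm CF}+o(1)}$, where*

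$$\gamma_{\rm PC}=\frac{\nu}{d-1}+\min\Big\{\frac{1-\nu}{d-1},\frac{1-\nu+\mu}{d}\Big\},\qquad \gamma_{\rm CF}=\frac{\nu}{d-1}+\inf_{k\ge0}\frac{1-\nu+k\mu}{d-d^{-k}}.$$

*Proof.* For PC, use Theorems 1 and 3. For CF, Theorem 2 applies to each fixed $k$ and gives the lower bound. If $\mu>0$, Theorem 4, applied with $\mu/2$, gives the upper bound. If $\mu=0$, the two exponents coincide, and Theorem 3 applies because $\mathrm{CF}\subseteq\mathrm{PC}$. □

Let $\nu<1$. Comparing consecutive terms shows that the index $k\ge1$ attains the infimum exactly when $\mu_{k+1}\le\mu\le\mu_k$, where

$$\mu_k=\frac{(1-\nu)(d-1)}{d^{k+1}-1-k(d-1)}.$$

The index $0$ attains it exactly when $\mu\ge\mu_1=(1-\nu)/d$. In the plane without feedback, the exponents are as follows.

| $\mu$ | $0$ | $1/12$ | $1/5$ | $1/2$ | $1$ |
|---|---|---|---|---|---|
| $\gamma_{\rm PC}$ | $1/2$ | $13/24$ | $3/5$ | $3/4$ | $1$ |
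| $\gamma_{\rm CF}$ | $1/2$ | $2/3$ | $4/5$ | $1$ | $1$ |

**Remark.** The two-step procedure of [5] has $m=1$. Its feedback is the list of cubes to be refined, which corresponds to $\nu=(d-1)^2/(d^2-d+1)$. At these values both exponents equal $1/(d-1+1/d)$, the exponent of [5, Theorem 11]. Hence no strategy with single-sample agents and that much feedback has a better worst-case exponent, even over CF and with any number of rounds.

## 5 Final Remarks and Open Questions

Boundary fragments, cusp-free boundaries and general boundaries share the same passive exponent and the same active exponent. Limiting coordination separates all three. In particular, the cusp condition, which entered [5] as a requirement of one algorithm, changes the minimax rate once it is made uniform and coordination is scarce.

We have not optimized the logarithmic factors. For CF with $m=n^{o(1)}$, our bounds determine the risk only up to a factor $n^{o(1)}$, and the finer behavior there is open. We also leave open the piecewise smooth class of [5], and adaptation to unknown class constants.

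## A A Lower Bound for Hidden Targets

Let $k\ge1$ and write $[L]=\{1,\dots,L\}$. Take disjoint sets $A(t,z)\subseteq[0,1]^d$, indexed by a *site* $t\in[T]$ and an *address* $z\in[L_1]\times\dots\times[L_k]$. Divide each set into $S$ cells of volume $v$. Fix functions $g_0,\dots,g_k$ with $|g_k|=M$.

Draw independent uniform addresses $Z_t=(Z_{t,1},\dots,Z_{t,k})$, and an independent fair sign for each cell. The *depth* of $x\in A(t,z)$ is the length of the longest common prefix of $z$ and $Z_t$. All other points have depth zero. At depth $s<k$ put $f=g_s$. At depth $k$, that is, on the *targets* $A(t,Z_t)$, let $f$ be $g_k$ times the sign of the cell.

**Proposition 1.** *The risk of any strategy, averaged over this random $f$, is at least*

$$M^2v\,(TS-bS-np),\qquad p=\min\Big\{1,\ \prod_{s=1}^k\big[(1+e^2/L_s)^m-1\big]\Big\}.$$

*If $L_s\ge e^2m$ for all $s$, then $p\le\prod_s(2e^2m/L_s)$.*

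The next lemma is a version of the decomposition into dense sources used for presampling and in communication complexity [15, 7, 6]. We prove the form we need.

**Lemma 3.** *Let $Z$ be uniform on a finite product $\prod_\alpha[L_\alpha]$, and let $\Pi$ be a function of $Z$ with at most $2^b$ values. The product can be partitioned into atoms $A$, each with a set $F$ of fixed coordinates, so that $\mathbb E|F|\le b$ and the following holds. On each atom, $\Pi$ and $Z_F$ are constant, and*

$$\Pr(Z_I=z_I\mid A)\le\prod_{\alpha\in I}\frac{e^2}{L_\alpha}\quad\text{for all $I$ disjoint from $F$ and all } z_I.\tag{2}$$

*Proof.* Start with the level sets of $\Pi$ and $F=\emptyset$. Give each atom the potential

$$\Phi=\ln\frac{|A|}{\prod_{\alpha\notin F}L_\alpha}\le0.$$

Initially $-\mathbb E\Phi$ is the entropy of $\Pi$, which is at most $b$.

Suppose (2) fails for some $A$, $I$ and $z_I$, and let $\theta$ be its left side. Split $A$ into $A\cap\{Z_I=z_I\}$, with fixed set $F\cup I$, and the remainder, if nonempty, with fixed set $F$. On the first piece $\Phi$ rises by more than $2|I|$. On the second it changes by $\ln(1-\theta)$. Since $(1-\theta)\ln(1-\theta)\ge-\theta$, the conditional mean of $\Phi-|F|$ changes by at least $\theta|I|-\theta\ge0$.

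Each step refines the partition or enlarges a fixed set, so the process stops. At that point (2) holds, and $\mathbb E|F|\le b+\mathbb E\Phi\le b$. □

*Proof of Proposition 1.* Condition on $U$, the noise and the signs. The string $\Pi$ of broadcast bits is then a function of $Z$. Apply Lemma 3 to the coordinates $(t,s)$. Call a site *exposed* if one of its coordinates is fixed. Fix an atom and an agent, and number the agent's queries from $1$ to at most $m$.

A query *discovers* the coordinate $(t,s)\notin F$ if it is the agent's first query in site $t$ with depth at least $s$. Let $E_s\subseteq[m]$ be the set of queries that discover a coordinate with second index $s$.

We claim that, on the atom, $E_1,\dots,E_k$ determine all the agent's queries and their depths. Suppose this is so before query $i$. The earlier observations are then determined. Since $\Pi$ is constant, the location of query $i$ is determined too. If it lies in no $A(t,z)$, its depth is zero.

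Otherwise, compare $z$ with $Z_t$ one digit at a time. Suppose the first $s-1$ digits agree. If $(t,s)$ is fixed or was discovered earlier, then $Z_{t,s}$ is already determined. If not, then $z_s=Z_{t,s}$ exactly when $i\in E_s$. This determines the depth and proves the claim.

Consequently, prescribing $E_1,\dots,E_k$ prescribes the values of $|E_s|$ specific non-fixed coordinates with second index $s$, for each $s$. By (2), this has probability at most $\prod_s(e^2/L_s)^{|E_s|}$. An agent that queries the target of an unexposed site has every $E_s$ nonempty. Summing over such sets shows that this happens with probability at most $p$.

The expected number of queried target cells is therefore at most $bS+np$. Now average over the conditioning. Flipping the sign of an unqueried cell changes neither the run nor $\hat f$. The losses on that cell under the two signs have average at least $M^2v$. This proves the first assertion. The second follows from $e^x-1\le2x$ on $[0,1]$. □

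## B Proof of Theorem 1

A cube of level $j$ lies in a ball of diameter $\sqrt d\,2^{-j}$. So the covering condition of Definition 1 holds with $\beta_0$ whenever

$$B(f)\text{ is covered by the closures of at most }(4d+2)2^{(d-1)j}\text{ cubes of level }j,\text{ for every }j.\tag{3}$$

The bound $\psi_0$ follows from the case $k=0$ of Theorem 2, proved below. So assume $\phi>\psi_0$, which is equivalent to $m<(nm/b)^{1/d}$.

Let $j_0$ be least with $T=2^{(d-1)j_0}\ge4b$, and put $\tau=2^{-j_0}$. Let $L$ be the least power of two with $L\ge e^2(nm/b)^{1/d}$. The sites are the $T$ cubes of level $j_0$ along the face $x_d=0$. Cut each into $L$ horizontal layers $A(t,z)$, and cut each layer into $S=L^{d-1}$ cubes of side $\tau/L$. Take $k=1$, $g_0=0$ and $g_1=M$.

The set $B(f)$ lies in the boundaries of the target cells. If $2^{-j}\ge\tau/L$, these cells lie in $2^{(d-1)j}$ cubes of level $j$. For larger $j$, their boundaries are covered by $2d\,2^{(d-1)j}$ closed cubes. Thus (3) holds.

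Since $L\ge e^2m$, we have $np\le2e^2nm/L\le bL^{d-1}\le TS/4$. Proposition 1 gives risk at least

$$\tfrac12M^2vTS=\frac{M^2\tau}{2L}\ge c(d)M^2\phi.\qquad\square$$

## C Proof of Theorem 2

Let $H=\{x_d=1/3\}$. This hyperplane divides every cube that it meets in the ratio $1:2$. Let $g_0=M$ above $H$ and $g_0=-M$ elsewhere. Let $\chi_j$ be the checkerboard with values $\pm M$ whose squares are the cubes of level $j$. We first construct the family for $k\ge1$.

**Construction.** Let $j_0$ be least with $T=2^{(d-1)j_0}\ge4b$. Put $a=\lceil\log_2k\rceil$. For an integer $l\ge1$, set

$$j_s=j_0+a+d^{s-1}l\quad(1\le s\le k+1),\qquad\Lambda=2^{d^kl}.$$

The sets $A(t,z)$ are the cubes of level $j_k$ whose level-$j_1$ ancestor meets $H$. The site $t$ is the level-$j_0$ ancestor. The digit $z_s$ is the position of the level-$j_s$ ancestor within the level-$j_{s-1}$ ancestor. The cells have level $j_{k+1}$. Take $g_s=\chi_{j_{s+1}}$ for $1\le s<k$, and $g_k=\chi_{j_{k+1}+1}$.

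Then $L_1=2^{(d-1)(a+l)}$, and $L_s=2^{(d-1)d^{s-1}l}$ for $s\ge2$. Hence

$$\min_sL_s\ge\Lambda^{(d-1)d^{-k}},\quad\prod_sL_s\ge\Lambda^{1-d^{-k}},\quad S=\Lambda^{d-1},\quad vTS=\frac{2^{-j_0-ad}}{\Lambda}.\tag{4}$$

Let $Q_{t,s}$ be the cube of level $j_s$ containing the target of site $t$.

**The covering condition.** Let $\Gamma_{t,s}$ be the union of the boundaries of the squares of $g_s$ in $Q_{t,s}$. Then $B(f)\subseteq H\cup\bigcup_{t,s}\Gamma_{t,s}$. For $j\le j_0$, the $2^{(d-1)j}$ closed cubes meeting $H$ cover this set.

Let $j>j_0$. The sets $\Gamma_{t,s}$ with $j_s\ge j$ lie in one closed cube per site, which adds $T\le2^{(d-1)j}$ cubes. If $j_s<j$, then $\Gamma_{t,s}$ is covered by at most

$$4d\,2^{j_{s+1}-dj_s}\,2^{(d-1)j}$$

closed cubes of level $j$. To see this, use all the level-$j$ cubes in $Q_{t,s}$ if they are at least as large as the squares, and cover the faces of each square otherwise. Now

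$$T\,2^{j_{s+1}-dj_s}=2^{-(d-1)a}\le1/k.$$

Summing over $t$ and $s$ gives (3).

**The cusp condition.** We claim that if $f$ is not constant on a cube $Q$, then each of the values $\pm M$ occupies at least $1/8$ of $Q$.

Suppose first that $Q\subseteq Q_{t,s}$, with $s$ maximal. Then $Q$ is a union of at least $2^d\ge4$ squares of $g_s$, half of each sign. If $s<k$, at most one square has been overwritten. If $s=k$, the signs of the cells preserve the balance. In both cases each value occupies at least $1/4$ of $Q$. This applies in particular to $Q_{t,1}$.

Suppose next that $Q$ lies in no $Q_{t,1}$. Then $Q$ meets $H$, and each value of $g_0$ occupies at least $1/3$ of it. Inside any $Q_{t,1}\subset Q$, a share of at most $2/3$ has been replaced by a share of at least $1/4$. So each value keeps at least $3/8$ of its volume. This proves the claim.

If the closure of a cube $Q$ meets $B(f)$, then $f$ takes both values on $Q^*$. By the claim, each occupies at least a fraction $3^{-d}/8$ of $Q^*$. Therefore $\operatorname{Var}_{Q^*}f\ge3^{-d}M^2/4$, and $f\in\mathrm{CF}$.

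**The case $k=0$.** Let $j$ be least with $T=2^{(d-1)j}\ge4n$. Use Proposition 1 with a single digit and $L_1=S=1$. The targets are all the level-$j$ cubes meeting $H$, and $g_1=\chi_{j+1}$. The two verifications above apply with $j_0=j_1=j_2=j$. The risk is at least

$$M^22^{-dj}(T-b-n)\ge M^22^{-j-1}\ge c(d)M^2\psi_0.$$

**Induction on $k$.** If $\psi_k\le\psi_{k-1}$, the bound follows from the one for $k-1$. Otherwise put $\Lambda_k=(nm^k/b)^{1/(d-d^{-k})}$, so that $1\le\Lambda_k<\Lambda_{k-1}$. Then

$$m=\frac{\Lambda_k^{\,d-d^{-k}}}{\Lambda_{k-1}^{\,d-d^{1-k}}}<\Lambda_k^{(d-1)d^{-k}}.$$

Choose the least $l\ge1$ with $\Lambda\ge C_k\Lambda_k$, where $C_k$ is a large constant depending on $d$ and $k$. By (4), every $L_s\ge e^2m$, and

$$np\le(2e^2)^k\,b\,\Lambda_k^{\,d-d^{-k}}\Lambda^{-1+d^{-k}}\le b\Lambda^{d-1}\le TS/4.$$

Proposition 1 gives risk at least $M^22^{-j_0-ad}/(2\Lambda)$. Since $\Lambda\le2^{d^k}C_k\Lambda_k$, this is at least $c(d,k)M^2\psi_k$. □

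## D Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\mathcal B$ be the family of cubes whose closure meets $B(f)$. It has at most $3^d\beta2^{(d-1)j}$ members of level $j$, and $f$ is constant on every other cube. The test of $[0,1]^d$ is always declared positive.

Once $\mathcal T^-$ is defined, let $\mathcal P$ be the partition formed by the children of its members that are not themselves members. Write $V(Q)=\operatorname{vol}(Q)\operatorname{Var}_Qf$. For each class we verify (i), (ii) and

$$\sum_{P\in\mathcal P}V(P)\le C\lambda^22^{-J}.\tag{5}$$

*The class CF.* Let $\mathcal T^-$ consist of $[0,1]^d$ and the members of $\mathcal B$ of level less than $J$. Let $\mathcal T^+$ consist of their neighbors. The test takes $\lceil C\lambda\rceil$ observations at uniform points of $Q^*$, and is positive if their sample variance exceeds $\sigma^2+\kappa/2$.

The true variance is at least $\sigma^2+\kappa$ if $Q\in\mathcal B$, and equals $\sigma^2$ if $Q\notin\mathcal T^+$. The observations are sub-Gaussian, so Bernstein's inequality gives (ii). Only level-$J$ members of $\mathcal B$ contribute to (5), and their total volume is at most $C2^{-J}$.

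*The class PC.* Let $\mathcal T^+$ consist of $[0,1]^d$ and the members of $\mathcal B$ of level less than $J$. Grow $\mathcal T^-$ from $[0,1]^d$ by repeatedly adding children $Q$ of level less than $J$ with

$$\operatorname{Var}_Qf>5\lambda M^2/\rho(Q).\tag{6}$$

No member of $\mathcal P$ satisfies (6). Each level $j$ therefore contributes at most $C2^{-j}\lambda2^{j-J}$ to (5), as required.

The test divides its effort among possible jump sizes, following a device that goes back to Levin [12]. Put $\rho=\rho(Q)$, $I=\lceil\frac12\log_2\rho\rceil$ and $\delta_i=2^{-i}M$. For $0\le i\le I$, draw $\lceil C\lambda\rho4^{-i}\rceil$ independent pairs of uniform points of $Q$, and observe each point $\lceil C\lambda4^i\rceil$ times. The test is positive if the two averages in some pair differ by more than the corresponding $\delta_i/2$. It uses at most $C\lambda^3\rho$ samples.

With probability at least $1-n^{-5}$, every average is within $\delta_i/5$ of its mean. The test is then negative if $f$ is constant on $Q$. Now let $\Delta=|f(x)-f(x')|$ for a uniform pair. Since $\Delta\le2M$,

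$$2\operatorname{Var}_Qf=\mathbb E\Delta^2\le\delta_I^2+4\sum_{i=0}^I\delta_i^2\Pr(\Delta>\delta_i).$$

If $\Pr(\Delta>\delta_i)\le4^i/\rho$ for all $i$, the right side is at most $(4I+5)M^2/\rho\le9\lambda M^2/\rho$. So (6) implies $\Pr(\Delta>\delta_i)>4^i/\rho$ for some $i$. A pair with $\Delta>\delta_i$ is then drawn at step $i$ with probability at least $1-n^{-5}$, and it makes the test positive. This proves (ii).

*Part (iii).* We may suppose that each cube has an i.i.d. sequence of readings drawn in advance and used in order. For a child $Q'$ of $Q$, let $\bar Y_{Q'}$ be the average in $Q'$ of the first $\rho(Q)$ readings. Then

$$\mathbb E\int_{Q'}(\bar Y_{Q'}-f)^2\le V(Q')+\frac{\operatorname{vol}(Q')(M^2+\sigma^2)}{\rho(Q)}.$$

On the event in (iii), the estimator uses only cubes $Q'$ that lie in a member of $\mathcal P$ and have their parent in $\mathcal T^+$. Sum the inequality over this non-random family. At each level, the first terms add up to at most $\sum_PV(P)$, and the second terms to at most $C2^{-J}$. There are $J\le\lambda$ levels. Clipping only reduces the error, and the complementary event contributes at most $C/n\le C2^{-J}$. Now apply (5). □

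*Proof of Lemma 2.* Condition on a pool that contains the tour cube $Q$, and on $Q$ being a candidate. By (1) and Markov's inequality, the other candidates weigh more than $u$ with probability at most $1/4$. One of them is eligible with probability at most $1/4$. Hence, unconditionally,

$$\Pr(Q\text{ is the seed})\ge\pi q\,w(Q)/2.$$

Fix a tour cube $Q'$, and take the longest stretch of the tour that ends at $Q'$ and has weight at most $2u$. A walk from any cube of this stretch reaches $Q'$. If the stretch begins at the first root, then $Q'$ is always output. Otherwise its weight exceeds $u$, and we sum the last bound over its cubes, the events being disjoint. □

## E Proof of Theorem 3

Two conventions apply here and in Appendix F. First, there are at most $n^2$ cubes of level less than $J$, and at most $n+1$ parties who test them. So, with probability at least $1-2/n$, all the test outcomes drawn in advance behave as in Lemma 1(ii). We condition on outcomes with this property. Nothing outside $\mathcal T^+$ is then confirmed.

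Second, the numbers of agents, their budgets and the message lengths are fixed in advance at the bounds derived below. Spare samples are discarded and short messages are padded. A step that would exceed its bound is cut short, which can happen only on a failure event. Thus (A2) and (A3) always hold.

**Parameters.** There are at most $C2^{(d-1)j}$ active cubes of level $j$. So $\operatorname{vol}(\Omega)\le C2^{-j_0}$. The preview broadcasts at most $C_12^{(d-1)j_0}$ bits, and none if $j_0=0$.

Let $j_*$ be the largest $j\ge1$ with $C_12^{(d-1)j}<b$, or $0$ if there is none. Put $j_0=\min\{j_*,J\}$ and $u_*=\max\{1,cm/\lambda^3\}$. Let $h\ge0$ be the largest integer such that

$$u:=2^{(d-1)h}\le\min\{u_*,2^{J-j_0}\}.$$

Set $j_1=J-h$ and $G=2^{dJ-j_0}$. Then $j_0\le j_1$, $u^2\le G$, and

$$2^{(d-1)J}\le\frac Gu\le C\lambda^3\max\Big\{2^{(d-1)J},\ \frac{2^{dJ}}{m\,b^{1/(d-1)}}\Big\}.\tag{7}$$

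**Preview and sweep.** These steps confirm every member of $\mathcal T^-$ of level less than $j_1$. The number of samples they use is at most

$$C\lambda^3\Big(\sum_{j<j_0}2^{(d-1)j}2^{J-j}+\sum_{j_0\le j<j_1}2^{dj-j_0}2^{J-j}\Big)\le C\lambda^4G/u.$$

**Refinement.** This step occurs only if $h\ge1$, and then $u\le cm/\lambda^3$. All weights are at most $2^h\le u$. An agent uses at most $C\lambda^3u$ samples, which is at most $m$ if $c$ is small. Since $d\ge2$,

$$\sum_{Q\in\mathcal C}w(Q)^2\le C\sum_{j<J}2^{dj-j_0}4^{J-j}\le C\lambda G.$$

The roots have total weight at most $C2^{dj_1-j_0+h}=CG/u$. The other eligible cubes have parents in $\mathcal T^+$, so their total weight is at most $C\lambda2^{(d-1)J}\le C\lambda G/u$. Thus (1) holds with $q=c'u/(\lambda G)$ for a small constant $c'$, and $qw(Q)\le1$.

Every remaining member of $\mathcal T^-$ lies on every agent's tour. By Lemma 2 with $\pi=1$, each agent confirms it with probability at least $c'u^2/(2\lambda G)$, independently of the others. So $\lceil C\lambda^2G/u^2\rceil$ agents confirm all of these cubes with probability at least $1-1/n$. They use at most $C\lambda^5G/u$ samples.

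**Conclusion.** By (7), the total number of samples is at most

$$C\lambda^8\,n\,\max\{(2^J\psi_0)^{d-1},(2^J\phi)^d\}.$$

Choose the largest $J\ge1$ for which this is at most $n$. Then $2^{(d-1)J}\le n$ and $2^{-J}\le C\lambda^8\max\{\psi_0,\phi\}$. Lemma 1(iii) gives the theorem. If no such $J$ exists, the estimator $\hat f=0$ already satisfies the bound. □

## F Proof of Theorem 4

Constants may now depend on $\mu$, and we may assume that $n$ is large. Consider round $j$, and suppose that the earlier rounds have succeeded.

**Balancing.** By Lemma 1(i), we have $\mathcal T_i^+\subseteq\mathcal N_i$ and $|\mathcal N_i|\le C2^{(d-1)i}$ for $i<j$. At any one level, at most $C2^{(d-1)\min(i,j_0)}$ cubes are split on account of $\mathcal N_i$. So the partition has at most

$$C\lambda^22^{(d-1)\min(j,j_0)}$$

parts, each of level at most $j$. It can be encoded with one bit per tree node, as in [5]. All rounds together then use at most $C_2\lambda^32^{(d-1)j_0}$ bits.

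Let $j_0$ be the largest positive integer for which this is less than $b$, or $0$ if there is none. Then

$$b/(C\lambda^3)\le2^{(d-1)j_0}\le b.\tag{8}$$

Whether or not $j_0=0$, each part contains at most $C2^{(d-1)\ell(i)}$ members of $\mathcal T_i^+$, for every $i<j$. Hence, with one part as the root and with maximal level $i\le j$, the number of eligible cubes is at most

$$N(i)=C_3\lambda\,2^{(d-1)\ell(i)}.$$

**Descent.** Put $u_*=\lfloor cm/\lambda\rfloor$ and $u=\min\{u_*,N(j)\}$. Let $K$ be the least $r\ge0$ with $N(i_r)\le u$. If $j\le j_0$, then $K=0$. In general,

$$N(i_r)\le C\lambda\,2^{(d-1)\ell(j)d^{-r}}\le C\lambda\,n^{d^{-r}}.\tag{9}$$

Since $d^{-k_\mu}\le\mu/2$ and $m\ge n^\mu$, this gives $K\le k_\mu$. An agent therefore uses at most $C\lambda u$ samples, which is at most $m$ if $c$ is small. Its first walk lists the entire tour with maximal level $i_K$.

For $r<K$, use the rate $q_r=1/(32N(i_r))$. The choice of levels gives $\ell(i_{r+1})\ge\ell(i_r)/d$, and so

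$$2^{d(i_r-i_{r+1})}\le2^{(d-1)\ell(i_r)}\le N(i_r).$$

The previous output has at most $4u$ members, and each contributes at most $2N(i_r)$ cubes to the pool. Thus (1) holds.

Let $Q$ be on the tour with maximal level $i_r$. Either $Q$ is on the previous tour, or it has an ancestor on that tour at level $\max\{i_{r+1},\text{level of }R\}$. Whenever that cube of the previous tour was output, $Q$ is in the pool. Applying Lemma 2 repeatedly, each cube on the final tour is output with probability at least

$$\pi=\prod_{r=0}^{K-1}\frac{u}{64N(i_r)}.$$

If $K=0$, then $u/\pi\le N(j)$. If $K\ge1$, then $u=u_*$, and (9) gives

$$\frac u\pi\le(C\lambda)^Ku_*^{-(K-1)}\,2^{\ell(j)(d-d^{-(K-1)})},$$

because $(d-1)\sum_{r<K}d^{-r}=d-d^{-(K-1)}$. In both cases

$$\frac u\pi\le C\lambda^C\Psi(\ell(j)),\qquad\Psi(\ell)=\max_{0\le k\le k_\mu}m^{-k}\,2^{\ell(d-d^{-k})}.$$

**Conclusion.** Assign $\lceil C\lambda2^{J-j}/\pi\rceil$ agents to each part. Every member of $\mathcal T_j^-$ lies in some part, and is on the final tour of each agent assigned to that part. By the Chernoff bound, it is output by at least $2^{J-j}$ of them, except with probability $n^{-4}$. It is then confirmed. So all rounds succeed with probability at least $1-1/n$.

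Round $j$ uses at most

$$C\lambda^C\,2^{J-j}\cdot2^{(d-1)\min(j,j_0)}\Psi(\ell(j))$$

samples. The factor after the dot at least doubles when $j$ increases by one. So the whole expression is bounded by its value at $j=J$. By (8), the total number of samples is at most

$$C\lambda^C\max_{0\le k\le k_\mu}\frac{b}{m^k}\big(2^Jb^{-1/(d-1)}\big)^{d-d^{-k}}=C\lambda^C\,n\max_{0\le k\le k_\mu}(2^J\psi_k)^{d-d^{-k}}.$$

Choose the largest $J\ge1$ for which this is at most $n$, or use $\hat f=0$ if there is none. The term $k=0$ ensures that $2^{(d-1)J}\le n$. Also $2^{-J}\le C\lambda^C\max_{k\le k_\mu}\psi_k$, and Lemma 1(iii) completes the proof. □
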